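\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Mset}[1]{\left\{\!\!\left\{#1\right\}\!\!\right\}}
\DeclareMathOperator{\cor}{\mathsf{CR}}

\title{On Recognizing Connectedness\\ from the Color Refinement Deck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Color refinement cannot tell whether a graph is connected. Arvind, Köbler, and
  Verbitsky (2024) proved that it can do so when it is run on all the
  vertex-deleted subgraphs instead. We give a short, self-contained proof of their
  theorem. It rests on a single extremal choice: among all components of all
  vertex-deleted subgraphs of an $n$-vertex graph, take one containing a vertex
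  from which the most walks of length $n$ start.
\end{abstract}

\section{Introduction}

The \emph{cards} of a graph $G$ are its vertex-deleted subgraphs $G\setminus v$,
one for each vertex $v$. Taken up to isomorphism and with multiplicities, they form
the \emph{deck} of $G$. The reconstruction conjecture of Kelly and Ulam
\cite{Kelly57,Ulam60} asserts that non-isomorphic graphs with at least three vertices
have different decks. Connectedness was among the first properties shown to be
visible in the deck.

\begin{theorem}[Harary \cite{Harary64}]\label{thm:harary}
  Two graphs with at least three vertices and the same deck are either both connected
  or both disconnected.
\end{theorem}

Color refinement is an isomorphism test that assigns to a graph $G$ a multiset
$\cor(G)$ of vertex colors (see Section~\ref{s:cr}). This invariant loses information.
For instance, it takes the same value on the cycle $C_6$ and on the disjoint union
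$2C_3$ of two triangles, so it does not even reveal whether a graph is connected.
Nevertheless, Arvind, Köbler, and Verbitsky showed that Theorem~\ref{thm:harary}
survives when every card is replaced by this invariant.

\begin{theorem}[Arvind, Köbler, and Verbitsky \cite{AKV24}]\label{thm:main}
  Let $G$ be a graph with $n\ge3$ vertices. Then the multiset
  $\Mset{\cor(G\setminus v)}_{v\in V(G)}$ determines whether $G$ is connected.
\end{theorem}

The customary assumption $n\ge3$ is implicit in \cite{AKV24}. It costs nothing: the
case $n=1$ is trivial, and for $n=2$ the statement is false, because the two graphs
on two vertices have the same deck.

This note gives a simpler proof of Theorem~\ref{thm:main}. We assign a weight to each
component of each card by counting walks, and show that
\begin{quote}
  \emph{$G$ is connected if and only if it has no isolated vertex and, in some card,
  every component has the largest weight occurring in the deck.}
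\end{quote}
Both conditions can be read off the invariants $\cor(G\setminus v)$. The proof uses no
outside result, but several of its ideas have earlier sources, which we now describe.

\paragraph{The original proof.}
The only previous proof that we know of is the one in \cite{AKV24}. It relies on the
description of colors by universal covers and on a lemma of Nash-Williams
\cite{Nash-Williams78} that reconstructs the degrees of the neighbors of a deleted
vertex. Given a connected graph $G$ and a disconnected graph $H$ whose cards have the
same invariants, it matches the non-cut vertices of $G$ with one component of $H$,
shows that this component is regular, and obtains a contradiction at a leaf of the
block-cut tree of $G$. None of these tools or steps is needed here.

We do retain one idea. In \cite[Lemma~6]{AKV24}, a connected graph is told apart from
its proper subgraphs by the largest size of a truncated universal cover, which is a
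count of non-backtracking walks. Our weight is a variant of this quantity, and
Lemma~\ref{lem:weights} below is a numerical counterpart of
\cite[Lemmas~8 and~9]{AKV24}. The simplification comes from maximizing the weight over
the whole deck at once.

\paragraph{Reconstruction of disconnected graphs.}
Choosing a component with the most vertices among all components of all cards is the
first step in the classical reconstruction of disconnected graphs; see
\cite{Harary64} and the account in \cite[Section~1]{BrignallGW12}. As $C_6$ and $2C_3$
show, color refinement does not see the number of vertices in a component. The weight
is a substitute for this number that it does see. The edge count by which we detect
isolated vertices is also classical and goes back to Kelly~\cite{Kelly57}.

\section{Color refinement and walks}\label{s:cr}

Graphs are finite and simple, and a \emph{component} is a connected component. For a
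graph $A$, we write $V(A)$ for its vertex set, $e(A)$ for its number of edges, and
$N_A(x)$ for the set of neighbors of a vertex $x$.

\emph{Color refinement} starts with a color $C^0_A(x)$ that is the same for all
vertices of all graphs, and proceeds by the rule
\begin{equation}\label{eq:cr}
  C^{r+1}_A(x)=\Mset{C^r_A(z)}_{z\in N_A(x)},
\end{equation}
where double braces denote a multiset. Following \cite{AKV24}, we put
$C_A(x)=(C^r_A(x))_{r\ge0}$ and $\cor(A)=\Mset{C_A(x)}_{x\in V(A)}$. The size of the
multiset $C^1_A(x)$ is the degree of $x$, so $\cor(A)$ determines $e(A)$.

A \emph{walk of length $r$ from $x$} is a sequence $x=x_0,x_1,\ldots,x_r$ of not
necessarily distinct vertices in which consecutive vertices are adjacent. Let
$W^r_A(x)$ be the number of such walks in $A$. Then $W^0_A(x)=1$ and
$W^{r+1}_A(x)=\sum_{z\in N_A(x)}W^r_A(z)$. Comparing this recurrence with
\eqref{eq:cr}, we obtain by induction on $r$ the well-known implication
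(cf.~\cite{PowersS82})
\begin{equation}\label{eq:walks}
  C^r_A(x)=C^r_B(y)\quad\Longrightarrow\quad W^r_A(x)=W^r_B(y).
\end{equation}

\section{Two lemmas}

From now on, $G$ is a graph with $n\ge3$ vertices. The same number $n$ is used for all
graphs $K$ in the following definition.

\begin{definition}
  The \emph{weight} of a connected graph $K$ is $w(K)=\max_{x\in V(K)}W^n_K(x)$.
  A component of a card of $G$ is \emph{heaviest} if no component of any card of $G$
  has larger weight.
\end{definition}

\begin{lemma}\label{lem:weights}
  If $\cor(A)=\cor(B)$, then every component of $A$ has the same weight as some
  component of $B$. Hence $\cor(A)$ determines the set of weights of the components
  of~$A$.
\end{lemma}

\begin{proof}
  Let $K$ be a component of $A$. Pick $x_0\in V(K)$ and $y_0\in V(B)$ with
  $C_A(x_0)=C_B(y_0)$, and let $L$ be the component of $B$ containing $y_0$. Take a
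  path $x_0,\ldots,x_k$ in $K$ to a vertex with $W^n_A(x_k)=w(K)$. Starting from
  $C^{n+k}_A(x_0)=C^{n+k}_B(y_0)$, rule \eqref{eq:cr} lets us choose, for
  $i=1,\ldots,k$ in turn, a neighbor $y_i$ of $y_{i-1}$ such that
  \[
    C^{n+k-i}_A(x_i)=C^{n+k-i}_B(y_i).
  \]
  The vertex $y_k$ lies in $L$, and $W^n_B(y_k)=W^n_A(x_k)$ by \eqref{eq:walks}.
  Thus $w(L)\ge w(K)$. Exchanging the roles of $x_0$ and $y_0$ gives $w(K)\ge w(L)$.
\end{proof}

\begin{lemma}\label{lem:heaviest}
  Let $K$ be a component of $G\setminus v$ that contains a neighbor of $v$. If $K$ is
  heaviest, then $K=G\setminus v$.
\end{lemma}

\begin{proof}
  Suppose that $G$ has a vertex $u\notin V(K)\cup\{v\}$. Choose $x\in V(K)$ with
  $W^n_K(x)=w(K)$. The $w(K)$ walks of length $n$ from $x$ in $K$ are all walks in
  $G\setminus u$. This card contains at least one more: follow a path from $x$ through
  $K$ to $v$, which takes fewer than $n$ steps, and then move back and forth along its
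  last edge until the length is $n$. So the component of $x$ in $G\setminus u$ has
  larger weight than $K$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We claim that $G$ is connected if and only if
\begin{enumerate}
\item[(a)] $G$ has no isolated vertex, and
\item[(b)] $G$ has a card all of whose components are heaviest.
\end{enumerate}

Let $G$ be connected. Then (a) is clear. Take a heaviest component $K$, say of the card
$G\setminus v$. As $G$ is connected, $K$ contains a neighbor of $v$.
By Lemma~\ref{lem:heaviest}, $K$ is the only component of $G\setminus v$, which
gives~(b).

Conversely, assume (a) and let $G\setminus v$ be a card as in (b). By (a), some
component $K$ of this card contains a neighbor of $v$. Since $K$ is heaviest,
Lemma~\ref{lem:heaviest} gives $K=G\setminus v$. Thus $G\setminus v$ is connected and
contains a neighbor of $v$, so $G$ is connected. This proves the claim.

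It remains to see that the multiset $\Mset{\cor(G\setminus v)}_{v\in V(G)}$ decides
both conditions. Its size is $n$. By Lemma~\ref{lem:weights}, it yields the set of
component weights of each card, and this decides~(b). It also yields the numbers
$e(G\setminus v)$. Every edge of $G$ lies in exactly $n-2$ cards, so
\[
  e(G)=\frac1{n-2}\sum_{v\in V(G)}e(G\setminus v).
\]
A vertex $v$ is isolated exactly when $e(G\setminus v)=e(G)$, and this decides~(a).
\qed

\end{document}
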